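# Range condition and maximality of the operator $I-T$ in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonexpansive selfmapping $T$ of a Hadamard space $X$ defines a monotone operator $I-T$ with values in the dual space of Ahmadi Kakavandi and Amini. We show that $X$ has a canonical cover by convex Hilbertian subsets, called cells, and that $I-T$ satisfies the range condition if and only if $T$ maps every cell into itself. When $X$ is geodesically complete, we prove that $I-T$ is maximal monotone if and only if $T$ acts only on the Hilbert factor of $X$. As applications, we determine the mappings $T$ for which the viscosity method built on the resolvents of $I-T$ is defined. We also show that, on a Hadamard manifold without Euclidean factor, zero is the only single-valued monotone operator that satisfies the range condition.

*Keywords:* Hadamard space, monotone operator, range condition, nonexpansive mapping, splitting theorem, viscosity approximation method

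*2020 MSC:* Primary 47H05, Secondary 47H09, 47J25, 53C23

## 1 Introduction

A standard way to compute a fixed point of a nonexpansive mapping $T$ of a Hilbert space is to solve the problem

$$\text{find } x \text{ such that } 0\in A(x), \qquad\text{where } A=I-T. \tag{1.1}$$

The operator $I-T$ is maximal monotone, so its resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ are defined everywhere by Minty's theorem [13]. The proximal point algorithm of Martinet [12] and Rockafellar [15] therefore applies to (1.1).

Khatibzadeh and Ranjbar [10] studied monotone operators from a Hadamard space $X$ to the dual space $X^*$ of Ahmadi Kakavandi and Amini [1]. In this setting $I-T$ becomes

$$A_Tz=[\overrightarrow{Tz\,z}], \tag{1.2}$$

and the existence of all resolvents is a hypothesis, known as the range condition. Under this hypothesis, Heydari, Khadem and Ranjbar [9] proved strong convergence of the viscosity method

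$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)J^A_{\lambda_n}x_n, \tag{1.3}$$

where $f$ is a suitable contraction. Their last application [9, Theorem 4.8] uses (1.3) with $A=A_T$ for an arbitrary nonexpansive $T$ having a fixed point, and does not assume the range condition. This raises a question: *for which individual mappings $T$ does $A_T$ satisfy the range condition, and for which is it maximal?*

The closest earlier results are [10, Propositions 6.3 and 6.4]. Maximality of $A_T$ implies the range condition, and the range condition holds for *all* $T$ exactly when $X$ is flat, that is, when the CN-inequality is always an equality. Further characterizations of flat spaces are discussed in [14]. Recently, Chaipunya [6] constructed a maximal monotone operator on a tripod which fails the range condition. None of these results decides the question for a given $T$ on a nonflat space.

We characterize the range condition for $A_T$ in every Hadamard space (Theorem 3.6), and maximality in every geodesically complete one (Theorem 3.12). Neither result needs local compactness. The range condition means that $T$ preserves each member of a canonical family of Hilbertian subsets of $X$. It has nontrivial examples on Euclidean cones, including cones over spherical buildings. Maximality is much stronger: a single mapping $T\neq I$ with $A_T$ maximal forces a geodesically complete space to split off a line.

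The second theorem may be compared with the work of Lytchak and Schroeder [11] on affine functions and Hilbert factors. The functions that arise here are, a priori, affine only along some geodesics. We bound the resulting defect by combining the cocoercivity of $A_T$ with Hardy's inequality.

The paper is arranged as follows. Section 2 collects definitions and known facts. Section 3 contains the two characterizations. Section 4 applies them to single-valued operators, Yosida approximations, solution sets and the method (1.3), and ends with examples.

## 2 Preliminaries

A *Hadamard space* is a complete geodesic space $(X,d)$ satisfying the CN-inequality

$$\delta_t(a,b;w):=(1-t)d^2(a,w)+td^2(b,w)-t(1-t)d^2(a,b)-d^2(m,w)\ge0$$

for all $a,b,w\in X$ and $t\in[0,1]$. Here $m=(1-t)a\oplus tb$ is the point of the segment $[a,b]$ with $d(a,m)=td(a,b)$. The function $t\mapsto\delta_t(a,b;w)$ is concave and vanishes at $0$ and $1$. Throughout, $X$ is a Hadamard space.

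We call $X$ *geodesically complete* if every nondegenerate segment lies in a geodesic line. It is *nonbranching* if two rays with a common nondegenerate initial segment coincide. Hadamard manifolds have both properties. The space is *proper* if closed balls are compact, and *cocompact* if the images of one compact set under the isometries of $X$ cover $X$.

The quasilinearization of Berg and Nikolaev [4] is

$$\langle\overrightarrow{ab},\overrightarrow{uv}\rangle=\tfrac12\big[d^2(a,v)+d^2(b,u)-d^2(a,u)-d^2(b,v)\big].$$

It satisfies the Cauchy–Schwarz inequality $|\langle\overrightarrow{ab},\overrightarrow{uv}\rangle|\le d(a,b)d(u,v)$. We extend it bilinearly to finite linear combinations of vectors, and identify two combinations when they have the same product with every vector. Thus $\overrightarrow{ab}+\overrightarrow{bc}=\overrightarrow{ac}$. To test an equality, it is enough to use the vectors with one fixed initial point. The extended form need not be positive semidefinite.

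The *dual space* $X^*$ of [1] consists of the classes $[t\overrightarrow{ab}]$ with $t\in\mathbb R$ and $a,b\in X$. We usually omit the brackets.

**Definition 2.1.** [10] An operator $A:X\to2^{X^*}$ is *monotone* if $\langle y^*-x^*,\overrightarrow{xy}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. It is *maximal* if, in addition, its graph has no proper monotone extension in $X\times X^*$. Its *resolvent* of order $\lambda>0$ is

$$J^A_\lambda x=\{z\in X:\lambda^{-1}\overrightarrow{zx}\in Az\}.$$

It satisfies the *range condition* if $J^A_\lambda x\neq\emptyset$ for all $x\in X$ and $\lambda>0$.

We call $A$ *single-valued* if each $Ax$ has at most one element. The fixed point set of a mapping $T$ is denoted by $F(T)$. The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$; it is nonexpansive.

**Theorem 2.2.** [10, Theorem 3.9] If $A$ is monotone and satisfies the range condition, then $J=J^A_\lambda$ is a mapping with $F(J)=A^{-1}(0)$. It is firmly nonexpansive, that is, $d^2(Jx,Jy)\le\langle\overrightarrow{Jx\,Jy},\overrightarrow{xy}\rangle$, and hence nonexpansive.

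For a nonexpansive $T:X\to X$, we have $A_Ty-A_Tx=\overrightarrow{xy}-\overrightarrow{Tx\,Ty}$. The Cauchy–Schwarz inequality gives

$$0\le M(x,y):=\langle A_Ty-A_Tx,\overrightarrow{xy}\rangle\le2d^2(x,y), \tag{2.1}$$

so $A_T$ is monotone. By the contraction principle, the equation $z=\frac1{1+\lambda}x\oplus\frac\lambda{1+\lambda}Tz$ has a unique solution, denoted by $R_\lambda x$.

**Lemma 2.3.** ([2, Theorem 1.4]; see also [16, Theorem 5.3].) Let $\lambda\to\infty$. If $F(T)\ne\emptyset$, then $R_\lambda x\to P_{F(T)}x$. Otherwise $d(x,R_\lambda x)\to\infty$.

Let $\angle_a(b,w)$ be the Alexandrov angle. Put

$$g_a(b,w)=d(a,b)\,d(a,w)\cos\angle_a(b,w),\qquad E_a(b,w)=g_a(b,w)-\langle\overrightarrow{ab},\overrightarrow{aw}\rangle,$$

with $g_a(b,w)=0$ if $a\in\{b,w\}$. Both quantities are symmetric in $b$ and $w$, and $E_a(b,w)\ge0$ by angle comparison.

**Lemma 2.4.** [5, II.3.1 and II.3.6] Let $b_t=(1-t)a\oplus tb$ and $w_t=(1-t)a\oplus tw$. Then

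(i) $\displaystyle\lim_{t\downarrow0}t^{-2}d^2(b_t,w_t)=d^2(b,w)-2E_a(b,w)$;

(ii) $\displaystyle g_a(b,w)=\lim_{t\downarrow0}\frac{d^2(a,w)-d^2(b_t,w)}{2t}=\lim_{t\downarrow0}t^{-1}\langle\overrightarrow{ab_t},\overrightarrow{aw}\rangle$.

**Theorem 2.5.** [5, II.8.2, II.8.20, II.2.14 and II.6.15]

(i) For every ray $\sigma$ and every $w\in X$, there is a unique ray from $w$ asymptotic to $\sigma$. Along it, the $1$-Lipschitz Busemann function $\lim_{s\to\infty}(d(\cdot,\sigma(s))-s)$ decreases at unit speed.

(ii) If every point of $X$ lies on a line parallel to a fixed line, then $X$ *splits off a line*, that is, $X$ is isometric to a product $\mathbb R\times X'$.

(iii) There is a decomposition

$$X=H\times Y, \tag{2.2}$$

where $H$ is a Hilbert space and $Y$ is a Hadamard space which does not split off a line. Every isometry of $X$ is a product of isometries of $H$ and $Y$.

We call $H$ the *Hilbert factor* of $X$. Either factor may be a point. Geodesic completeness, nonbranching, properness and cocompactness all pass from $X$ to $Y$.

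**Lemma 2.6.** (Hardy's inequality [8, Theorem 327].) If $r:[0,1]\to\mathbb R$ is Lipschitz and $r(0)=0$, then $\int_0^1s^{-2}r(s)^2\,ds\le4\int_0^1r'(s)^2\,ds$.

## 3 Range condition and maximality of $I-T$

In this section $T:X\to X$ is nonexpansive. We begin with the segments along which the CN-inequality is an equality.

**Definition 3.1.** The segment $[a,b]$ is *straight*, written $a\sim b$, if $\delta_t(a,b;w)=0$ for all $t\in[0,1]$ and all $w\in X$. A ray or line is straight if all its segments are. A *cell* is a subset of $X$ which is maximal with the property that any two of its points are joined by a straight segment.

The relation $\sim$ is reflexive, symmetric and closed in $X\times X$, but it need not be transitive. A unit speed geodesic $\gamma$ is straight exactly when $s\mapsto d^2(\gamma(s),w)-s^2$ is affine for every $w$. Hence subsegments of straight segments are straight. So is a geodesic covered by two straight pieces with nondegenerate overlap. Since $\delta_t$ is additive in products, a segment in a product is straight exactly when both its projections are.

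For $m=(1-t)a\oplus tb$, expanding the definitions gives

$$\tfrac12\delta_t(a,b;w)=\langle\overrightarrow{am}-t\overrightarrow{ab},\overrightarrow{aw}\rangle=\langle(1-t)\overrightarrow{am}-t\overrightarrow{mb},\overrightarrow{mw}\rangle. \tag{3.1}$$

**Lemma 3.2.** Let $0<t<1$ and $m=(1-t)a\oplus tb$. The following are equivalent:

(i) $a\sim b$;

(ii) $E_a(b,w)=0$ for all $w\in X$;

(iii) $(1-t)\overrightarrow{am}=t\overrightarrow{mb}$.

In this case $w\mapsto\langle\overrightarrow{ab},\overrightarrow{aw}\rangle$ is affine on every segment having $a$ or $b$ as an endpoint.

**Proof.** Fix $w$. By (3.1) and Lemma 2.4(ii), the nonnegative concave function $s\mapsto\delta_s(a,b;w)$ has right derivative $2E_a(b,w)$ at $0$. It vanishes identically if and only if this derivative is zero, and also if and only if it vanishes at $t$. Together with (3.1), this proves the equivalences.

If $a\sim b$, then $E_a(w,b)=0$ by symmetry. The same argument gives $\delta_s(a,w;b)=0$ for all $s$. By (3.1), this is the required affinity on $[a,w]$. Exchanging $a$ and $b$ gives affinity on $[b,w]$. □

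**Lemma 3.3.** Let $b\sim c$ and $m=(1-t)b\oplus tc$ with $0<t<1$. For every $a\in X$, we have $a\sim m$ if and only if $a\sim b$ and $a\sim c$.

**Proof.** By Lemma 3.2(iii),

$$\overrightarrow{am}=(1-t)\overrightarrow{ab}+t\overrightarrow{ac}. \tag{3.2}$$

Take the product of (3.2) with $s^{-1}\overrightarrow{aw_s}-\overrightarrow{aw}$, where $w_s=(1-s)a\oplus sw$, and let $s\downarrow0$. Lemma 2.4(ii) yields

$$E_a(m,w)=(1-t)E_a(b,w)+tE_a(c,w).$$

All terms are nonnegative, so Lemma 3.2(ii) gives the assertion. □

**Proposition 3.4.** The cells cover $X$. Each cell is closed and convex, and is isometric to a closed convex subset of a Hilbert space.

**Proof.** The cells cover $X$ by Zorn's lemma. A cell $L$ contains every point that is related to all points of $L$. It is therefore closed, and it is convex by Lemma 3.3.

The last assertion is the known description of flat spaces, and we recall the argument. Fix $o\in L$. By (3.2), the set $\{\overrightarrow{oa}:a\in L\}$ is convex and contains $0$. Every element of its linear span thus has the form $t\overrightarrow{ab}$ with $a,b\in L$. So $\langle\cdot,\cdot\rangle$ is an inner product on this span, and $a\mapsto\overrightarrow{oa}$ is the required isometry into its completion. □

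Straightness involves all points $w$ of $X$, so it is more restrictive than the intrinsic flatness of the slices in [6]. For example, the cells of a tripod are its three legs, and none of its lines is straight.

**Lemma 3.5.** The set $J^{A_T}_\lambda x$ equals $\{R_\lambda x\}$ if $x\sim TR_\lambda x$, and is empty otherwise.

**Proof.** Suppose $\overrightarrow{zx}=\lambda\overrightarrow{Tz\,z}$. Then $\overrightarrow{Tz\,x}=(1+\lambda)\overrightarrow{Tz\,z}$. Taking the product of each side with itself, we get

$$d(z,x)=\lambda d(z,Tz),\qquad d(x,Tz)=(1+\lambda)d(z,Tz).$$

Hence $z=R_\lambda x$. For this point $z$, the equation $\overrightarrow{zx}=\lambda\overrightarrow{Tz\,z}$ is condition (iii) of Lemma 3.2 for the segment $[x,Tz]$ and $t=\lambda/(1+\lambda)$. □

**Theorem 3.6.** Let $T$ be a nonexpansive selfmapping of a Hadamard space $X$. The following are equivalent:

(i) $A_T$ satisfies the range condition;

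(ii) $[x,Tx]$ is straight for every $x\in X$;

(iii) $T(L)\subset L$ for every cell $L$.

If $X$ is geodesically complete, they are also equivalent to

(iv) $J^{A_T}_\lambda$ is defined on all of $X$ for some $\lambda>0$.

**Proof.** (i)⇒(ii). For $z=R_\lambda x$ we have

$$d(x,z)=\tfrac\lambda{1+\lambda}d(x,Tz)\le\tfrac\lambda{1+\lambda}\big(d(x,Tx)+d(x,z)\big).$$

Thus $d(x,R_\lambda x)\le\lambda d(x,Tx)$. By Lemma 3.5, $x\sim TR_\lambda x$ for every $\lambda$. Letting $\lambda\downarrow0$ gives $x\sim Tx$.

(ii)⇒(iii). Let $x,a\in L$ and $m_t=(1-t)x\oplus ta$, where $0<t<1$. Since $Tm_t\sim m_t$, Lemma 3.3 gives $Tm_t\sim a$. Letting $t\downarrow0$, we obtain $Tx\sim a$. This holds for all $a\in L$, so $Tx\in L$.

(iii)⇒(i). Choose a cell $L$ containing $x$. The contraction $z\mapsto\frac1{1+\lambda}x\oplus\frac\lambda{1+\lambda}Tz$ maps the closed set $L$ into itself. Hence $R_\lambda x$ and $TR_\lambda x$ belong to $L$, and Lemma 3.5 applies.

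Clearly (i) implies (iv). Suppose that $X$ is geodesically complete and (iv) holds. If $Tz\ne z$, prolong $[Tz,z]$ beyond $z$ to a point $x$ with $d(z,x)=\lambda d(z,Tz)$. Then $z=R_\lambda x$, so $[x,Tz]$ is straight by Lemma 3.5. Its subsegment $[z,Tz]$ is straight too, which proves (ii). □

We now turn to maximality. The first two lemmas provide the estimates, and the next three concern the decomposition (2.2).

**Lemma 3.7.** For $a,z,y\in X$ and $y_s=(1-s)z\oplus sy$,

$$E_z(a,y)=\int_0^1E_{y_s}(a,z)\,\frac{ds}{s^2}.$$

**Proof.** Put $\ell=d(z,y)$ and

$$\varphi(s)=E_z(a,y_s)=s\,g_z(a,y)-\tfrac12\big[d^2(z,a)+s^2\ell^2-d^2(a,y_s)\big].$$

This function is Lipschitz, and $\varphi(s)/s\to0$ as $s\downarrow0$ by Lemma 2.4(ii). The same lemma, applied at $y_s$, shows that the left derivative of $\frac12d^2(a,y_s)$ is $g_{y_s}(a,z)/s$. Hence, for almost every $s$,

$$s\varphi'(s)-\varphi(s)=g_{y_s}(a,z)-\tfrac12\big[s^2\ell^2+d^2(a,y_s)-d^2(z,a)\big]=E_{y_s}(a,z).$$

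Integrate $(\varphi(s)/s)'$ over $[\varepsilon,1]$ and let $\varepsilon\downarrow0$. □

**Lemma 3.8.** Let $X$ be geodesically complete and let $A=A_T$ satisfy the range condition.

(i) If $Ty\ne y$, every ray from $Ty$ through $y$ is straight. For all $y\in X$ and $\lambda>0$, there is a point $y^\lambda$ with $\overrightarrow{yy^\lambda}=\lambda Ay$.

(ii) There is a pseudometric $\rho$ on $X$ such that

$$\rho^2(x,y)=\langle Ay-Ax,Ay-Ax\rangle\le2M(x,y).$$

(iii) For $z,y\in X$ and $y_s=(1-s)z\oplus sy$,

$$\int_0^1\rho^2(z,y_s)\,\frac{ds}{s^2}\le8M(z,y).$$

**Proof.** (i) If $Ty=y$, take $y^\lambda=y$. Otherwise let $y^\lambda$ be the point of such a ray at distance $\lambda d(y,Ty)$ beyond $y$. Then $R_\lambda y^\lambda=y$, and both assertions follow from Lemma 3.5.

(ii) Since $\overrightarrow{x^\lambda y^\lambda}=\overrightarrow{xy}+\lambda(Ay-Ax)$, the limit $\rho(x,y)=\lim_{\lambda\to\infty}d(x^\lambda,y^\lambda)/\lambda$ exists and has the stated square. As a limit of pseudometrics, it is a pseudometric. The inequality is the usual cocoercivity of $I-T$, and follows from

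$$d^2(x,y)\ge d^2(Tx,Ty)=d^2(x,y)-2M(x,y)+\rho^2(x,y).$$

(iii) Put $r(s)=\rho(z,y_s)$ and $\psi(s)=M(z,y_s)/s\ge0$. By (ii) and (2.1), $r$ is Lipschitz, and $r(0)=0$. Let $0<s<s'\le1$. The segments $[z,Tz]$ and $[y_{s'},Ty_{s'}]$ are straight, so the last assertion of Lemma 3.2 gives

$$\frac{\langle Az,\overrightarrow{zy_s}\rangle}{s}=\frac{\langle Az,\overrightarrow{zy_{s'}}\rangle}{s'},\qquad \frac{\langle Ay_{s'},\overrightarrow{zy_{s'}}\rangle}{s'}=\frac{\langle Ay_{s'},\overrightarrow{y_sy_{s'}}\rangle}{s'-s}.$$

By (3.1), the inequality $\delta_{s/s'}(z,y_{s'};Ty_s)\ge0$ reads

$$\frac{\langle Ay_s,\overrightarrow{zy_s}\rangle}{s}\le\frac{\langle Ay_s,\overrightarrow{y_sy_{s'}}\rangle}{s'-s}.$$

Combining these three relations with (ii), we obtain

$$\psi(s')-\psi(s)\ge\frac{M(y_s,y_{s'})}{s'-s}\ge\frac{(r(s')-r(s))^2}{2(s'-s)}.$$

Thus $\psi$ is nondecreasing and $(r')^2\le2\psi'$ almost everywhere. It follows that $\int_0^1(r')^2\,ds\le2\psi(1)=2M(z,y)$, and Lemma 2.6 completes the proof. □

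**Lemma 3.9.** A Hadamard space splits off a line in each of the following cases:

(i) it contains a straight line;

(ii) it is proper and cocompact, and contains a straight ray;

(iii) it is geodesically complete and nonbranching, and contains a nondegenerate straight segment.

**Proof.** (i) If $\gamma$ is a straight line, there is a function $h$ with

$$d^2(\gamma(s),w)=s^2-2sh(w)+d^2(\gamma(0),w).$$

The Busemann functions of the two ends of $\gamma$ are then $-h$ and $h$. By Theorem 2.5(i), the $1$-Lipschitz function $h$ increases at unit speed along the ray from $w$ to one end, and decreases at unit speed along the ray to the other. These two rays therefore form a line, which is parallel to $\gamma$. Theorem 2.5(ii) applies.

(ii) Let $\gamma$ be a straight ray, and choose isometries $\phi_n$ taking $\gamma(n)$ into a fixed compact set. A subsequence of the geodesics $s\mapsto\phi_n(\gamma(n+s))$ converges to a straight line, and (i) applies.

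(iii) Let $a\sim b$ with $\ell=d(a,b)>0$, and let $\gamma$ be a line containing $[a,b]$. The function $h(w)=\ell^{-1}\langle\overrightarrow{ab},\overrightarrow{aw}\rangle$ is $1$-Lipschitz. Given $w$, choose $w'$ such that $w$ is the midpoint of $[a,w']$, and let $w^+$ be the midpoint of $[b,w']$. Convexity of the metric and Lemma 3.2 give

$$d(w,w^+)\le\ell/2,\qquad h(w^+)=h(w)+\ell/2.$$

Exchanging $a$ and $b$ gives a point $w^-$ with $d(w,w^-)\le\ell/2$ and $h(w^-)=h(w)-\ell/2$. Iterating both constructions and joining consecutive points, we obtain a line $\sigma$ through $w$ with $h(\sigma(s))=h(w)+s$.

Since $d^2(a,\cdot)-d^2(b,\cdot)=2\ell h-\ell^2$, we have

$$d(a,\sigma(s))-d(b,\sigma(s))\to\pm\ell\qquad(s\to\pm\infty).$$

Consider $[a,b]$ followed by the ray from $b$ to the positive end of $\sigma$. The Busemann function of that end decreases at unit speed along this path, so the path is a ray. By nonbranching, it lies in $\gamma$. The same argument applies to $[b,a]$ and the negative end. Hence $\sigma$ is parallel to $\gamma$, and Theorem 2.5(ii) applies. □

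We say that $T$ *acts only on the Hilbert factor* if, in the decomposition (2.2), $T(u,y)=(Su,y)$ for a nonexpansive $S:H\to H$.

**Lemma 3.10.** If $T$ preserves the $Y$-coordinate of every point, then $T$ acts only on the Hilbert factor.

**Proof.** Write $T(u,y)=(S_yu,y)$. Nonexpansiveness gives $\|S_yu-S_{y'}u\|^2+d^2(y,y')\le d^2(y,y')$, so $S_y$ does not depend on $y$. □

For $v\in H$, let $\hat v\in X^*$ be the class of the vector from $(0,y)$ to $(v,y)$. It does not depend on $y$, because

$$\langle\hat v,\overrightarrow{(u,y_1)(u',y_2)}\rangle=\langle v,u'-u\rangle_H.$$

For $B:H\to2^H$, put $\hat B(u,y)=\{\hat v:v\in Bu\}$.

**Lemma 3.11.** If $X$ is geodesically complete and $B$ is maximal monotone on $H$, then $\hat B$ is maximal monotone on $X$.

**Proof.** Monotonicity is clear. Suppose that adding $x^*=t\overrightarrow{ab}$ to $\hat B(u,y)$ preserves monotonicity. We may assume $t\ge0$. Write $a=(a_1,a_2)$, $b=(b_1,b_2)$ and $v=t(b_1-a_1)$. Then

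$$\langle v'-v,u'-u\rangle_H-t\langle\overrightarrow{a_2b_2},\overrightarrow{yy'}\rangle\ge0\qquad(v'\in Bu',\ y'\in Y).$$

Taking $y'=y$ gives $v\in Bu$, by maximality of $B$. Taking $(u',v')=(u,v)$ then gives $t\langle\overrightarrow{a_2b_2},\overrightarrow{yy'}\rangle\le0$ for all $y'$. If $t>0$ and $a_2\ne b_2$, this expression tends to $+\infty$ along a ray from $a_2$ through $b_2$. Hence $t=0$ or $a_2=b_2$, and $x^*=\hat v\in\hat B(u,y)$. □

**Theorem 3.12.** Let $T$ be a nonexpansive selfmapping of a geodesically complete Hadamard space $X$. Then $A_T$ is maximal monotone if and only if $T$ acts only on the Hilbert factor. In particular, if $X$ does not split off a line, then $A_T$ is maximal only for $T=I$.

**Proof.** If $T(u,y)=(Su,y)$, then $A_T=\widehat{I-S}$. Since $I-S$ is maximal monotone on $H$ (see [3]), Lemma 3.11 applies.

Conversely, let $A=A_T$ be maximal. Then $A$ satisfies the range condition by [10, Proposition 6.3]. Indeed, for $z=R_\lambda x$, formula (3.1) on $[x,Tz]$ and monotonicity give

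$$\lambda^{-1}\langle\overrightarrow{zx},\overrightarrow{zy}\rangle\le\langle Az,\overrightarrow{zy}\rangle\le\langle Ay,\overrightarrow{zy}\rangle\qquad(y\in X),$$

so $\lambda^{-1}\overrightarrow{zx}=Az$ by maximality. Thus Theorem 3.6 and Lemma 3.8 are available.

Fix $z$ with $Tz\ne z$, and a line $\gamma$ containing $[z,Tz]$. We claim that $\gamma$ is straight. Let $c>1$, and let $a$ be the point of $\gamma$ beyond $Tz$ with $d(z,a)=c\,d(z,Tz)$. The main step is the estimate

$$E_z(a,y)\le4c^2M(z,y)\qquad(y\in X). \tag{3.3}$$

Since $Tz\in[z,a]$ and $z\sim Tz$, we have $g_z(a,y)=c\,g_z(Tz,y)=-c\langle Az,\overrightarrow{zy}\rangle$. Therefore

$$0\le E_z(a,y)=\langle\overrightarrow{az}-cAz,\overrightarrow{zy}\rangle\qquad(y\in X). \tag{3.4}$$

Replace $y$ by $y^\lambda$ in (3.4), divide by $\lambda$ and let $\lambda\to\infty$. This gives

$$c\langle Az,Ay\rangle\le\langle\overrightarrow{az},Ay\rangle. \tag{3.5}$$

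Next, put $a_t=(1-t)y\oplus ta$ and $z_t=(1-t)y\oplus tz$. As $y\sim Ty$, Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\langle\overrightarrow{az},Ay\rangle=t^{-1}\langle\overrightarrow{a_tz_t},Ay\rangle\le t^{-1}d(a_t,z_t)\,d(y,Ty).$$

Together with (3.5), this yields

$$2c^2\langle Az,Ay\rangle\le t^{-2}d^2(a_t,z_t)+c^2\langle Ay,Ay\rangle.$$

By Lemma 2.4(i), the first term on the right tends to $c^2\langle Az,Az\rangle-2E_y(a,z)$ as $t\downarrow0$. Hence

$$2E_y(a,z)\le c^2\rho^2(z,y)\qquad(y\in X).$$

Apply this at every point $y_s$ of $[z,y]$. Lemmas 3.7 and 3.8(iii) give

$$E_z(a,y)=\int_0^1E_{y_s}(a,z)\,\frac{ds}{s^2}\le\frac{c^2}2\int_0^1\rho^2(z,y_s)\,\frac{ds}{s^2}\le4c^2M(z,y),$$

which is (3.3).

Now let $\lambda=4c^2$ and consider

$$x^*=\frac1{c+\lambda}\,\overrightarrow{az^\lambda}\in X^*.$$

Since $\overrightarrow{az^\lambda}=\overrightarrow{az}+\lambda Az$, formula (3.4) shows that

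$$\langle x^*-Az,\overrightarrow{zy}\rangle=\frac{E_z(a,y)}{c+\lambda}. \tag{3.6}$$

By (3.3), for every $y\in X$,

$$\langle Ay-x^*,\overrightarrow{zy}\rangle=M(z,y)-\frac{E_z(a,y)}{c+\lambda}\ge0.$$

Maximality forces $x^*=Az$. Then $E_z(a,\cdot)=0$ by (3.6), that is, $z\sim a$. As $c>1$ was arbitrary, the ray of $\gamma$ from $z$ through $Tz$ is straight. The ray from $Tz$ through $z$ is straight by Lemma 3.8(i). The two rays overlap in $[z,Tz]$, which proves the claim.

The projection of $\gamma$ to $Y$ is a point or a straight line. By Lemma 3.9(i), it is a point. Thus $T$ preserves the $Y$-coordinate, and Lemma 3.10 finishes the proof. □

## 4 Applications

In a Hilbert space, the Yosida approximations of a maximal monotone operator are maximal monotone. The first application shows that this property detects the Hilbert factor.

**Corollary 4.1.** Let $X$ be geodesically complete, let $A:X\to2^{X^*}$ be monotone and satisfy the range condition, and let $\lambda>0$. The following are equivalent:

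(i) the Yosida approximation $x\mapsto\lambda^{-1}\overrightarrow{J^A_\lambda x\,x}$ is maximal monotone;

(ii) $J^A_\lambda$ acts only on the Hilbert factor;

(iii) $A=\hat B$ for a maximal monotone operator $B$ on $H$.

**Proof.** Theorem 3.12 with $T=J^A_\lambda$ gives (i)⇔(ii). If (iii) holds, then $J^A_\lambda(u,y)=((I+\lambda B)^{-1}u,y)$, which gives (ii).

Suppose $J^A_\lambda(u,y)=(Su,y)$. Then $S$ is firmly nonexpansive on $H$, so $B=\lambda^{-1}(S^{-1}-I)$ is maximal monotone [3, 13]. By the definition of the resolvent, the graph of $A$ contains that of $\hat B$. Lemma 3.11 gives $A=\hat B$. □

Cells also control single-valued operators which are not of the form $A_T$.

**Theorem 4.2.** Let $A$ be a single-valued monotone operator on a Hadamard space which satisfies the range condition. Then every resolvent of $A$ maps every cell into itself.

**Proof.** Let $z=J^A_\lambda x$, let $m$ be the midpoint of $[z,x]$, and put $w=J^A_{\lambda/2}m$. We first show that $w=z$. This is a case of the resolvent identity, which is known for jointly firmly nonexpansive families [16, Theorem 3.3]; here we derive it from Definition 2.1.

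Monotonicity gives

$$\langle\overrightarrow{zx},\overrightarrow{zw}\rangle+2\langle\overrightarrow{wm},\overrightarrow{wz}\rangle\le0.$$

Put $\ell=d(z,m)$, $p=d(w,m)$ and $q=d(w,z)$. Expanding, and using $d(x,w)\le p+\ell$, we obtain

$$0\ge2\ell^2+2p^2+3q^2-d^2(x,w)\ge(p-\ell)^2+3q^2.$$

Hence $w=z$. Since $Az$ has only one element, $2\overrightarrow{zm}=\overrightarrow{zx}$. By Lemma 3.2(iii), $x\sim J^A_\lambda x$. Now apply Theorem 3.6 to $T=J^A_\lambda$. □

**Theorem 4.3.** Let $X$ be a geodesically complete Hadamard space which is either nonbranching, or proper and cocompact.

(i) For a nonexpansive $T:X\to X$, the operator $A_T$ satisfies the range condition if and only if it is maximal, and this holds if and only if $T$ acts only on the Hilbert factor.

(ii) Every single-valued monotone operator on $X$ satisfying the range condition equals $\hat B$ for a maximal monotone operator $B$ on $H$.

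In particular, if $X$ does not split off a line, the only operator as in (ii) is the zero operator.

**Proof.** By Lemma 3.9, $Y$ contains no straight ray. Suppose $A_T$ satisfies the range condition and $Tz\ne z$. By Lemma 3.8(i), $z$ and $Tz$ lie on a straight ray, whose projection to $Y$ must be a point. So $T$ acts only on the Hilbert factor by Lemma 3.10. The other implications in (i) are contained in Theorem 3.12 and its proof.

For (ii), Theorems 4.2 and 3.6 show that (i) applies to $T=J^A_1$. Corollary 4.1 then gives the conclusion. □

Next we describe the solution sets that can occur.

**Theorem 4.4.** For a nonempty closed convex subset $C$ of a Hadamard space $X$, the following are equivalent:

(i) $C=F(T)$ for a nonexpansive $T$ such that $A_T$ satisfies the range condition;

(ii) $C=A^{-1}(0)$ for a single-valued monotone operator $A$ satisfying the range condition;

(iii) $[x,P_Cx]$ is straight for every $x\in X$.

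For $C=\{p\}$, these conditions hold exactly when the logarithm map from $X$ to its tangent cone at $p$ is an isometric embedding.

**Proof.** Clearly (i) implies (ii). For the converse, take $T=J^A_1$ and use Theorems 2.2, 4.2 and 3.6.

Under (i), we have $x\sim R_\lambda x$ for all $\lambda$ by Lemma 3.5, and Lemma 2.3 gives (iii). Under (iii), the mapping $T=P_C$ satisfies (i) by Theorem 3.6.

For $C=\{p\}$, condition (iii) says that $E_p$ vanishes identically. Equivalently,

$$d^2(x,y)=d^2(p,x)+d^2(p,y)-2g_p(x,y)\qquad(x,y\in X).$$

The right side is the squared distance between the images of $x$ and $y$ in the tangent cone. □

**Proposition 4.5.** Let $X$ be proper and geodesically complete, and suppose that it does not split off a line. Then every single-valued monotone operator $A$ satisfying the range condition has a zero.

**Proof.** Put $T=J^A_1$. By Theorems 4.2 and 3.6, $A_T$ satisfies the range condition. Suppose $F(T)=\emptyset$. Fix $x$ and put $z_n=R_nx$, so that $d(x,z_n)\to\infty$ by Lemma 2.3. Choose rays from $Tz_n$ through $z_n$ and $x$, parametrized to pass through $x$ at time $0$. They are straight by Lemma 3.8(i). A subsequence converges to a straight line, contrary to Lemma 3.9(i). □

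We return to the viscosity method. Call the data of (1.3) *admissible* if $x_1\in X$, $f$ is a contraction with coefficient less than $\frac12$, and

$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\inf_n\lambda_n>0.$$

Let $A$ be monotone, satisfy the range condition and have a zero. By [9, Theorem 3.1], admissible data then give a sequence converging to the unique point $p$ with $p=P_{A^{-1}(0)}f(p)$. The following corollary identifies the hypothesis that has to be added to [9, Theorem 4.8].

**Corollary 4.6.** Let $T$ be a nonexpansive selfmapping of a Hadamard space $X$ with $F(T)\neq\emptyset$, and let $A=A_T$.

(i) The sequence (1.3) is defined for all admissible data if and only if $T$ maps every cell into itself. In that case it converges to the unique $p$ with $p=P_{F(T)}f(p)$.

(ii) Suppose that $X$ is geodesically complete and nonbranching, and does not split off a line. Then the first step of (1.3) is defined only if $x_1\in F(T)$.

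**Proof.** Since $x_1$ and $\lambda_1$ are arbitrary, the sequence is always defined exactly when the range condition holds. So (i) follows from Theorem 3.6 and [9, Theorem 3.1].

In (ii), all straight segments are degenerate by Lemma 3.9(iii). If $J^A_{\lambda_1}x_1\ne\emptyset$, Lemma 3.5 gives $x_1=Tz$ for $z=R_{\lambda_1}x_1$. As $z\in[x_1,Tz]$, we get $z=x_1=Tx_1$. □

These restrictions concern operators with values in $X^*$. The mappings $R_\lambda$ are always defined, and the results above place no restriction on the monotone vector fields of [7], which take values in tangent cones.

**Example 4.7.** Let $X$ be a Hadamard space which is a Euclidean cone, and let $T$ be the dilation by a factor $\theta\in[0,1)$. Radial segments are straight by the formula for the cone metric, so $A_T$ satisfies the range condition. Suppose that $X$ is geodesically complete and is not a Hilbert space; the tripod with three infinite legs is an example. Then the contraction $T$ cannot act only on the Hilbert factor, so $A_T$ is not maximal. Thus the range condition does not imply maximality, and geodesic completeness alone is not enough in Theorem 4.3.

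**Example 4.8.** Let $X$ be the Euclidean cone over a spherical building, and let $K$ be the cone over the model chamber. Any two chambers lie in a common apartment, whose cone is an isometrically embedded Euclidean space. Hence every segment in the cone over a chamber is straight.

Let $S:K\to K$ be nonexpansive and map each face of $K$ into itself. Applying $S$ in the cone over each chamber defines a mapping $T:X\to X$. It is nonexpansive, since every segment is a finite union of segments lying in such cones. By Theorem 3.6, $A_T$ satisfies the range condition.

**Example 4.9.** Geodesic completeness cannot be omitted from the last part of Theorem 3.6. Let $X$ be a tripod with centre $o$ and legs of length $2$. Let $T$ send the point of the first leg at distance $s>1$ from $o$ to the point of the second leg at distance $s-1$, and send every other point to $o$. Then $T$ is nonexpansive. For $\lambda\ge1$ we have $TR_\lambda x=o$ for all $x$, so $J^{A_T}_\lambda$ is defined everywhere. However, $T$ does not preserve the first leg, so the range condition fails.

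Nor can geodesic completeness be omitted from Theorem 3.12. For $X=[0,1]$ and $T=I$, the operator $A_T=0$ is properly extended by the normal cone operator.
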